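# Hidden Symmetry: Stopped Costs and Minimax Regret in Bandit Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The dimple family admits a stopped experiment of cost $\widetilde O(d^2)$, although one-step information arguments suggest $d^3$. We ask whether this saving depends on the formula of the dimple or only on its rotational symmetry. Symmetry is enough.

Consider all bounded convex losses on the unit ball that are invariant under rotations about an unknown $k$-dimensional subspace. Nothing else about the loss is known. We give one polynomial-time experiment with stopped cost $d^2\operatorname{poly}(k,\log(d/b))$ at every posterior and every risk scale $b$. For fixed $k$, minimax regret is therefore $\widetilde\Theta(d\sqrt T)$, the linear-bandit rate. The full convex class requires order $d^{4/3}\sqrt T$ or more.

We also show that cost $d^2$ is necessary on the dimple family itself, and we raise its fresh-direction lower bound from $d^3$ to $d^4$.

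## 1 Introduction

Which feature of a convex loss lets an experiment build on its own partial progress? Xu (2026) measures such progress by the stopped cost, which prices a constant-factor reduction of posterior Bayes risk. His example in bandit convex optimization (BCO) is the dimple family of Bakhtiari et al. (2025),

$$F_\theta(x)=\varepsilon+\tfrac12\|x\|^2-\tfrac12\big(\sqrt{1+2\varepsilon}-\|\theta-x\|\big)_+^2,\qquad \|\theta\|=1. \tag{1}$$

At $\varepsilon=1/d$, experiments using fresh random directions cost $\Omega(d^3)$, while an adaptive experiment costs $\widetilde O(d^2)$. That experiment relies on (1) throughout: it takes its probe radii from the formula and inverts the formula to locate $\theta$. We show that the formula can be withheld.

**The symmetric class.** Let $\mathfrak F_{d,k}$ consist of all continuous convex losses from the unit ball to $[0,1]$ of the form

$$F(x)=\varphi\big(\langle\theta_1,x\rangle,\dots,\langle\theta_k,x\rangle,\|x\|\big).$$

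Both the vectors $\theta_i$ and the function $\varphi$ are unknown. No smoothness, Lipschitz, or curvature condition is imposed. The last argument is the source of the difficulty. It makes the loss vary in all $d$ directions, and it can hide the $\theta_i$ from almost every query.

**The main bound.** Uniformly over posteriors on this class, and for $T\ge d^2$,

$$\mathsf{SC}_b(Q)\le d^2\operatorname{poly}\big(k,\log(d/b)\big),\qquad c\,d\sqrt T\le\mathfrak R^{\rm M}(\mathfrak F_{d,k},T)\le \operatorname{poly}(k,\log T)\,d\sqrt T.$$

Both hypotheses matter. Convexity without symmetry forces regret $d^{4/3}\sqrt T$ at long horizons (Rajaraman and Han, 2026). Symmetry without convexity allows the cubic ridge $\langle\theta,x\rangle^3$, whose regret stays linear until $T\approx d^3$ (Rajaraman et al., 2024).

**A dichotomy.** The experiment keeps a small subspace $U$. It fits a Gaussian query distribution inside $U$, together with one radius for probing outside $U$. It then estimates one random combination of gradient moments and adds the estimate to $U$. The estimate may consist mostly of noise. Nevertheless, either it has a constant chance of improving the alignment of $U$ with the hidden subspace, or the fitted distribution is already nearly optimal. The first alternative can succeed only $\widetilde O(k^2)$ times.

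**The dimple family.** Xu's separation contains no lower bound for unrestricted experiments. We prove one of order $d^2$, so the general theorem is tight at the state he studied. The same argument shows that fresh directions cost $\Omega(d^4)$ at $\varepsilon=1/d$.

### 1.1 Related work

General stochastic BCO admits regret $\widetilde O(d^{3/2}\sqrt T)$ (Lattimore and György, 2023; Fokkema et al., 2024). Nguyen and Do (2026) report recent preprints with exponents $17/12$ and about $1.408$ on the ball, under additional assumptions. To our knowledge, only such general bounds covered $\mathfrak F_{d,1}$. The standard information-ratio analysis cannot reach exponent one on this class, because of the dimple obstruction of Bakhtiari et al. (2025).

The rate $\widetilde O(d\sqrt T)$ was known for two subclasses: convex ridge losses, which have no dependence on $\|x\|$ (Lattimore, 2021, even adversarially), and the family (1). The amplification of a weak direction appears for known ridge links in Lattimore and Hao (2021) and Rajaraman et al. (2024).

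Several tools are borrowed. We use one-point gradient estimates (Flaxman et al., 2005), the convex extension of Fokkema et al. (2024), and a determinant potential as in linear bandits (Abbasi-Yadkori et al., 2011). The Gaussian fit is a variational approximation (Opper and Archambeau, 2009), computed in the manner of natural evolution strategies (Wierstra et al., 2014). Search subspaces built from earlier gradient estimates occur in Choromanski et al. (2019). The new part is the certificate in Proposition 3.3, whose tolerance matches the precision obtainable from $d^2$ queries per unit of squared inverse risk. Our lower bound adapts the van Trees inequality (Gill and Levit, 1995).

## 2 Stopped experiments for symmetric losses

### 2.1 The model

Let $\mathbb B\subset\mathbb R^d$ be the unit ball. A query $X_t\in\mathbb B$ returns $Y_t=F(X_t)+\eta_t$, with independent $\eta_t\sim N(0,1)$. Write $\Delta(x)=F(x)-\min F$ and $R_N=\sum_{t\le N}\Delta(X_t)$.

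A posterior $Q$ has Bayes risk $r(Q)=\min_x\mathbb E_Q\Delta(x)$. Fix $0<\gamma<1$ and suppose $\gamma b<r(Q)\le b\le1$. An experiment ends at time $N$, either by giving up or on the event $\mathsf M$ that the risk first falls to $\gamma b$. Following Xu (2026),

$$\mathsf{SC}_b(Q)=\inf\frac{b\,\mathbb E_QR_N}{\mathbb P_Q(\mathsf M)}.$$

**Definition 2.1 (Hidden symmetry).** A continuous convex $F:\mathbb B\to[0,1]$ belongs to $\mathfrak F_{d,k}$ if there is a $k$-dimensional subspace $V$ such that $F\circ R=F$ for every orthogonal map $R$ fixing $V$ pointwise.

**Example 2.2.** Dimples and convex ridge losses have $k=1$. A convex loss that depends only on the distances to $k$ unknown points belongs to $\mathfrak F_{d,k}$. So does a loss that is symmetric about an unknown affine subspace of dimension $k-1$. Under averages and maxima, the parameters $k$ add.

### 2.2 Stopped cost and regret

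**Theorem 2.3 (A prior-free experiment).** *There are universal constants $C,L_0$ with the following property. For $1\le k\le d$ and $0<a\le1$, put*

$$L=L_0+\log(2d/a),\qquad K=kL.$$

*An algorithm given only $(d,k,a)$ returns $\widehat x\in\mathbb B$ such that, for every $F\in\mathfrak F_{d,k}$,*

$$\mathbb E\Delta(\widehat x)\le a,\qquad N\le\frac{K^Cd^2}{a^2},\qquad \mathbb ER_N\le\frac{K^Cd^2}{a}.$$

*It uses at most $K^C$ batches and $dK^C$ arithmetic operations per query.*

**Corollary 2.4 (The linear-bandit rate).** *Every state $(Q,b)$ supported on $\mathfrak F_{d,k}$ satisfies*

$$\mathsf{SC}_b(Q)\le C_\gamma\{k\log(3d/b)\}^Cd^2.$$

*For $T\ge d^2$, the minimax regret satisfies*

$$c\,d\sqrt T\le\mathfrak R^{\rm M}(\mathfrak F_{d,k},T)\le C\{k\log(3T)\}^Cd\sqrt T.$$

*In particular, when $k=d^{o(1)}$, the stopped and regret exponents of Xu (2026) equal $2$ and $1$.*

*Proof.* Take $a=\gamma b/2$. The terminal Bayes risk has mean at most $\gamma b/2$, so contraction occurs with probability at least $1/2$. Ending at the first contraction cannot increase regret. This proves the first bound.

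For the regret upper bound, take $a=d/\sqrt T$ and play $\widehat x$ in all remaining rounds. For the lower bound, the class contains $\frac12+\langle\theta,x\rangle$ for $\|\theta\|\le\frac12$. Some such loss with $\|\theta\|^2=d^2/(48T)$ forces regret $c\,d\sqrt T$ (Lattimore and Szepesvári, 2020, Theorem 24.2). □

## 3 Subspace experiments

This section proves Theorem 2.3. The universal constants $c,C$ may change between lines and do not depend on $L_0$, which is chosen last. A quantity is *negligible* if it is at most $e^{CL-cL^2}$. Since $d/a\le e^L$ and $K\le e^{2L}$, such a quantity is smaller than every tolerance below once $L_0$ is large.

The algorithm runs in phases. A phase at level $\ell\in(a/2,1]$ receives a point $x_0$ with

$$\|x_0\|\le1-\ell/8,\qquad\Delta(x_0)\le\ell,$$

and seeks a point of the same ball with gap at most $\ell/2$. It repeats two stages $n=\lceil K^2\rceil$ times. The table omits powers of $K$.

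| stage | purpose | (queries, regret) |
|---|---|---|
| calibration | fit a query distribution to $U$ | $(1/\ell^2,\ 1/\ell)$ |
| enlargement | add two vectors to $U$ | $(d^2/\ell^2,\ d^2/\ell)$ |

### 3.1 Calibrated designs

We first remove the constraint. Put

$$\pi(x)=\max\Big\{1,\frac{\|x\|}{1-\ell/8}\Big\},\qquad \bar F(x)=\pi(x)F\Big(\frac x{\pi(x)}\Big)+\frac{8(\pi(x)-1)}\ell,\qquad f=\bar F-\min\bar F.$$

To *sample at* $x\in\mathbb R^d$, query $x/\pi(x)$ and record $O=\pi(x)Y+8(\pi(x)-1)/\ell$. Its mean is $\bar F(x)$.

**Lemma 3.1 (Extension).** *The function $f$ is convex and $C/\ell$-Lipschitz on $\mathbb R^d$, and it has the symmetry of $F$. Moreover,*

$$\Delta(x/\pi(x))\le f(x)+\ell/8,\qquad \|x\|\le1+\ell f(x)/8,\qquad f(x_0)\le\ell. \tag{2}$$

Let $P$ project onto $V$, and let $h(x)=\|x-Px\|$. A radial convex function is nondecreasing in the radius. Hence

$$Px'=Px,\quad h(x')\le h(x)\quad\Longrightarrow\quad f(x')\le f(x). \tag{3}$$

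In particular, $f$ has a minimizer $x^\star\in V$.

Let $U\ni x_0$ be a subspace of dimension $m$, with projection $\Pi$, and put $\Pi^\perp=I-\Pi$. If $d\le10n$, we use only $U=\mathbb R^d$. Otherwise we will have $1\le m\le2n+1$, so that $m+k\le d/2$ and $d\ge L^2$.

A *design* $p=(\mu,S,\sigma)$ consists of $\mu\in U$, an invertible map $S:\mathbb R^m\to U$, and $\sigma>0$. It samples at

$$X=\mu+S\xi+\sigma\zeta w,\qquad \zeta=e^{\xi_0/L},$$

where $\xi\sim N(0,I_m)$, $\xi_0\sim N(0,1)$ and $w\sim N(0,\Pi^\perp/d)$ are independent. When $U=\mathbb R^d$, all terms and conditions involving $\sigma$ are dropped. Write

$$H=H(p)=\mathbb Ef(X),\qquad g=\nabla f(X).$$

The gradient exists almost surely because $X$ has a density. Fix the tolerances

$$\tau=\frac{\ell}{11nL},\qquad\delta=\frac{\tau}{2L},\qquad\kappa=\frac{\delta\tau}{2000\,\ell}.$$

Each is at least $\ell K^{-C}$, and $(m+1)\tau\le\ell/L$. A design is *calibrated* if $H\le6\ell$ and

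$$\|S^\top\mathbb Eg\|\le\delta,\qquad\|S^\top\mathbb E[g\xi^\top]-\tau I\|\le\delta,\qquad|\sigma\,\mathbb E\langle g,\zeta w\rangle-\tau|\le\delta. \tag{4}$$

Thus the design is centred, and widening it raises the loss at rate about $\tau$.

**Lemma 3.2 (Calibration).** *Suppose $f(x_0)\le3\ell/2$. There is a procedure with at most $K^C$ batches and $K^C/\ell^2$ queries such that, outside an event of negligible probability, every design it uses has $H\le6\ell$ and the design it returns is calibrated.*

Both lemmas are proved in Appendix A. Calibration does not use symmetry.

### 3.2 An optimality certificate

Let $\theta_1,\dots,\theta_k$ be an orthonormal eigenbasis of $P\Pi P$ on $V$. The cosines and sines of the principal angles are

$$c_i=\|\Pi\theta_i\|,\qquad s_i=\|\Pi^\perp\theta_i\|.$$

The vectors $e_i=\Pi^\perp\theta_i/s_i$, for $s_i>0$, form an orthonormal basis of $E=\Pi^\perp V$. We have $U^\perp=E\oplus G$, where $G=(U+V)^\perp$.

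Orthogonal transformations of $G$ preserve both $f$ and the design. Therefore $\mathbb Eg$ and the columns of $\mathbb E[g\xi^\top]$ are orthogonal to $G$. For the same reason, the operator $W=\Pi^\perp\mathbb E[\zeta gw^\top]$ on $U^\perp$ maps $E$ into $E$ and acts on $G$ as a scalar $\lambda$. It follows that the block matrix

$$B=\big[\ \Pi^\perp\mathbb Eg\ \ \big|\ \ \Pi^\perp\mathbb E[g\xi^\top]\ \ \big|\ \ W-\lambda\Pi^\perp\ \big]$$

has its range in $E$. Put $B=0$ if $U=\mathbb R^d$.

**Proposition 3.3 (Certificate).** *If a calibrated design satisfies*

$$\|B^\top e_i\|\le\frac{\kappa c_i}{k\sigma}\qquad\text{whenever }s_i>0, \tag{5}$$

*then $f(\mu)\le H\le7\ell/L$.*

*Proof.* Jensen's inequality gives $f(\mu)\le H$. By (4), $\mathbb E\langle g,X-\mu\rangle\le(m+1)(\tau+\delta)\le2\ell/L$. Convexity then gives, for every integrable random point $Z$ defined jointly with $X$,

$$\mathbb E\langle g,Z-\mu\rangle\le\mathbb Ef(Z)-H+2\ell/L. \tag{6}$$

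We apply (6) to two choices of $Z$.

*Step 1: stretching toward a point of $V$.* Let $q\in V$ satisfy $f(q)\le12\ell$. By (2), $\|q\|$ and $\|\mu\|$ are at most $C$. Write $\Pi q-\mu=D(q)Sv$, with $D(q)\ge0$ and $\|v\|=1$. Take

$$Z=\mu+t(q-\mu),\qquad t=\tfrac12+\langle v,\xi\rangle/L.$$

Clipping $t$ to $[0,1]$ preserves its mean and changes $\mathbb Ef(Z)$ negligibly. Hence $\mathbb Ef(Z)\le\{H+f(q)\}/2+\ell/L$.

Split $q-\mu=D(q)Sv+\Pi^\perp q$. By (4), the first part contributes at least

$$D(q)\Big(-\frac\delta2+\frac{\tau-\delta}L\Big)\ge\delta D(q)$$

to the left side of (6). The second contributes $\langle B(\frac12,v/L,0),q\rangle\ge-\|B^\top q\|$. Therefore

$$\delta D(q)+\frac H2\le\frac{f(q)}2+\frac{3\ell}L+\|B^\top q\|. \tag{7}$$

If $U=\mathbb R^d$, take $q=x^\star$ and the proof is complete. Assume otherwise.

*Step 2: two consequences of (5).* For $q=\sum_iq_i\theta_i$,

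$$h(\Pi q)^2=\|\Pi q\|^2-\|P\Pi q\|^2=\sum_iq_i^2c_i^2s_i^2,\qquad B^\top q=\sum_{i:\,s_i>0}q_is_iB^\top e_i.$$

Consequently,

$$\|B^\top q\|\le\kappa\,h(\Pi q)/\sigma. \tag{8}$$

Also, (5) gives $\sigma|\operatorname{tr}(W-\lambda\Pi^\perp)|\le\kappa$, while (4) gives $\sigma\operatorname{tr}W\ge\tau-\delta$. Thus $\sigma\lambda(d-m)\ge\tau/2$. Since $\dim G\ge d/2$,

$$\sigma\lambda\dim G\ge\tau/4. \tag{9}$$

*Step 3: good points of $U$ are close to $V$.* Let $u\in U$ satisfy $f(u)\le12\ell$, and put $q=Pu$. By (3), $f(q)\le12\ell$. With $P^\perp=I-P$, we have $P^\perp\Pi q=(I-P^\perp\Pi P^\perp)P^\perp u$, so $h(\Pi q)\le h(u)$.

Let $w_G$ be the projection of $w$ onto $G$, and take

$$Z=q+\tfrac14h(u)\,\zeta w_G.$$

Outside an event of probability $Ce^{-cL^2}$ we have $\zeta\|w\|\le4$, and then $f(Z)\le f(u)$ by (3). The exceptional event contributes negligibly to $\mathbb Ef(Z)$. Since $\mathbb E\langle g,\zeta w_G\rangle=\lambda\dim G$, inequality (6) yields

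$$\tfrac14h(u)\lambda\dim G-\delta D(q)-\|B^\top q\|\le12\ell+3\ell/L.$$

Substituting (7), (8) and (9) gives

$$\frac{\tau h(u)}{16\sigma}\le19\ell+\frac{2\kappa h(u)}\sigma.$$

Since $\kappa\le\tau/64$, we conclude that

$$h(u)\le h_0:=608\,\sigma\ell/\tau. \tag{10}$$

*Step 4: conclusion.* For a unit vector $v$, the conditional mean of $X$ given $\langle v,\xi\rangle>0$ is $\mu+\sqrt{2/\pi}\,Sv$. By Jensen's inequality, $f$ is at most $2H\le12\ell$ at this point. Applying (10) to it and to $\mu$ gives $h(Sv)\le3h_0$. Hence

$$h(\Pi x^\star)\le h_0\{1+3D(x^\star)\}.$$

Because $\kappa h_0/\sigma\le\delta/3$, inequality (8) now gives $\|B^\top x^\star\|\le\delta/3+\delta D(x^\star)$. Insert this in (7) with $q=x^\star$. The terms in $D(x^\star)$ cancel, leaving $H\le7\ell/L$. □

**Why the factor $c_i$ matters.** With $K^Cd^2/\ell^2$ queries, a vector in the range of $B$ can be estimated only to Euclidean error of order $\kappa/(k\sigma)$. A violation of (5) can be smaller than this error by the factor $c_i$. It still gives the estimate a correlation of order $c_i$ with $e_i$. That is as large as the correlation already present in $U$, so it counts as progress.

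### 3.3 Enlarging the subspace

Assume $d>10n$. Given a design, draw one standard Gaussian vector $\alpha=(\alpha_0,\alpha_1,\omega)$ in $\mathbb R\times\mathbb R^m\times U^\perp$. Take $N_1=\lceil K^{C_1}d^2/\ell^2\rceil$ independent samples from the design, where $C_1$ is a large universal constant. Let $\widehat y$ be the sample average of

$$\frac{d\,O\,\chi}{\sigma\zeta}\,w,\qquad\chi=\alpha_0+\langle\alpha_1,\xi\rangle+\zeta\langle\omega,w\rangle.$$

The new subspace is $U'=U+\operatorname{span}\{\omega,\widehat y\}$. Say that it *improves index $j$* if it contains a unit vector $y\perp U$ with

$$|\langle y,e_j\rangle|\ge\frac{\max\{c_j,d^{-1/2}\}}{3\sqrt k}. \tag{11}$$

**Proposition 3.4 (Progress).** *If a calibrated design violates (5), then $U'$ improves some index with probability at least $1/4$.*

*Proof.* Suppose first that $c_j<d^{-1/2}$ for some $j$. With probability at least $1/4$, both $|\langle\omega,e_j\rangle|\ge2/3$ and $\|\omega\|\le2\sqrt d$. Then $y=\omega/\|\omega\|$ satisfies (11).

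Now assume that $c_j\ge d^{-1/2}$ for all $j$. Gaussian integration by parts in $w$ gives

$$\mathbb E[\widehat y\mid\alpha]=\Pi^\perp\mathbb E[g\chi\mid\alpha]+\frac{\mathbb E\bar F(X)}\sigma\,\omega=B\alpha+\Big(\lambda+\frac{\mathbb E\bar F(X)}\sigma\Big)\omega.$$

Thus $U'\cap U^\perp$ contains $y'=B\alpha+\mathrm{err}$, where $\mathrm{err}=\widehat y-\mathbb E[\widehat y\mid\alpha]$.

Put $\nu=\kappa/(8k\sigma)$. Averaging $\chi^2$ over $\alpha$ gives $1+\|\xi\|^2+\zeta^2\|w\|^2$. By Lemma A.1, every fixed unit vector $e$ therefore satisfies

$$\mathbb E\langle\mathrm{err},e\rangle^2\le\frac{K^Cd}{\sigma^2N_1}\le\frac{\nu^2}{20kd}$$

when $C_1$ is large. By Markov's inequality, with probability at least $0.9$,

$$\|\mathrm{err}\|\le\nu,\qquad\max_j|\langle\mathrm{err},e_j\rangle|\le\nu/\sqrt d.$$

Let $i$ violate (5). The Gaussian variable $\langle B\alpha,e_i\rangle$ has standard deviation at least $8\nu c_i$, so its absolute value is at least $4\nu c_i$ with probability at least $0.6$. On the intersection of the two events there are two cases.

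- If $\|B\alpha\|\le2\sqrt k\,\nu$, then $\|y'\|\le3\sqrt k\,\nu$ and $|\langle y',e_i\rangle|\ge3\nu c_i$. Index $i$ is improved.
- Otherwise, since $B\alpha\in E$, some $j$ has $|\langle B\alpha,e_j\rangle|\ge\|B\alpha\|/\sqrt k>2\nu$. Then $|\langle y',e_j\rangle|\ge\|B\alpha\|/(2\sqrt k)$ and $\|y'\|\le\frac32\|B\alpha\|$. Index $j$ is improved. □

### 3.4 Joining the stages

*Proof of Theorem 2.3.* Consider one phase. If $d\le10n$, calibrate once with $U=\mathbb R^d$. Condition (5) is empty, so Proposition 3.3 applies.

If $d>10n$, start from a line $U$ containing $x_0$ and perform $n$ iterations of calibration and enlargement. Each calibration starts again from $x_0$. We show that, outside an event of negligible probability, some iteration has $f(\mu)\le8\ell/L$.

*Very small angles.* Let $\rho=e^{-C_2L}$, with $C_2$ a large universal constant. This parameter is used only in the analysis. Condition on the history before an iteration.

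For each $i$ with $0<s_i\le\rho$, put $u_i=\Pi\theta_i/c_i$. The planes $\operatorname{span}\{u_i,e_i\}$ are mutually orthogonal, and they are orthogonal to the remaining $\theta_j$. Let $R$ rotate $u_i$ to $\theta_i$ in each plane and fix the orthogonal complement of these planes. Then $\|R-I\|\le2\rho$.

The loss $F'=F\circ R$ is symmetric about $R^{-1}V$. For this subspace, the sines $s_i\le\rho$ become zero and all other triples $(c_j,s_j,e_j)$ are unchanged. At every queried point, $|F-F'|\le C\rho/\ell$. An iteration makes at most $e^{CL}$ queries. By the chain rule for relative entropy and Pinsker's inequality, its transcript laws under $F$ and $F'$ are within $1/10$ in total variation when $C_2$ is large.

Since $f(Rx_0)\le3\ell/2$, Lemma 3.2 and Propositions 3.3 and 3.4 apply to $F'$. Transferring back to $F$, with conditional probability at least $1/10$ one of the following holds:

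1. $f(\mu)\le8\ell/L$;
2. an index $j$ with $s_j>\rho$ is improved.

*The potential.* With determinants taken on $V$, define

$$\Phi(U)=\log\det(\rho^2I+P\Pi P)-\log\det(\rho^2I+P\Pi^\perp P).$$

This is nondecreasing in $U$, and $|\Phi|\le CkL$. Adding a unit vector $y\perp U$ changes both matrices by the rank-one matrix $Pyy^\top P$. By the matrix determinant lemma, for each $j$ the increase of $\Phi$ is at least

$$\log\Big(1+\frac{\langle y,\theta_j\rangle^2}{\rho^2+c_j^2}\Big)+\frac{\langle y,\theta_j\rangle^2}{\rho^2+s_j^2}.$$

Here $\langle y,\theta_j\rangle=s_j\langle y,e_j\rangle$ and $\rho^2\le1/d$. In case 2, inequality (11) makes the first fraction at least $1/(36k)$ if $c_j^2\le1/2$, and the second at least $1/(36k)$ otherwise. Case 2 therefore occurs at most $Ck^2L$ times.

By Azuma's inequality, at least $n/20$ iterations satisfy 1 or 2, except with probability $e^{-cn}$. Since $n\ge k^2L^2$, some iteration satisfies 1.

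*Selection and accounting.* By (2), every candidate $\mu/\pi(\mu)$ has gap at most $7\ell$, and one has gap at most $\ell/4$. Estimate the loss of each to accuracy $\ell/8$, using $CL^2/\ell^2$ queries, and return the best. Its gap is at most $\ell/2$ outside an event of negligible probability.

Run the phases $\ell=1,\frac12,\frac14,\dots$ while $\ell>a/2$, starting from the origin. A phase makes at most $K^Cd^2/\ell^2$ queries. Until a failure occurs, each has conditional expected gap at most $7\ell$. Failures contribute negligibly to regret and to $\mathbb E\Delta(\widehat x)$, because gaps are at most one and there are at most $e^{CL}$ queries. Summing over phases proves the three bounds. Each phase has $K^C$ batches, and each sample requires $dK^C$ operations. □

## 4 Lower bounds: the dimple family

Let $\Theta$ be uniform on the unit sphere, and consider (1). Put $s=\sqrt{1+2\varepsilon}$. The initial Bayes risk is $b_0=s-1\asymp\varepsilon$. A *fresh-direction* experiment draws an independent uniform direction for each query and chooses only its radius adaptively.

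**Theorem 4.1 (Dimple lower bounds).** *There are $c_\gamma,\varepsilon_\gamma>0$ such that, for $d^{-1}\le\varepsilon\le\varepsilon_\gamma$, the spherical prior satisfies*

$$\mathsf{SC}_{b_0}\ge c_\gamma d^2,\qquad\mathsf{SC}^{\rm fresh}_{b_0}\ge c_\gamma d^2/\varepsilon^2.$$

Constant correlation with $\theta$ does not contract the risk: the angular error must fall to order $\sqrt\varepsilon$. Fisher information detects this additional cost.

*Proof.* Write $D=\|\theta-x\|$, $h=\|x-\langle\theta,x\rangle\theta\|$ and $u=\langle\theta,x\rangle/\|x\|$, with $u=0$ at the origin. The spherical gradient in $\theta$ satisfies $\|\nabla_\theta F_\theta(x)\|=(s-D)_+h/D$. We use three elementary bounds:

- $(s-D)_+\le\varepsilon+u^2$, because $D\ge\sqrt{1-u^2}$;
- $h/D\le2\|x\|$, because $h\le\min\{D,\|x\|\}$ and $D+\|x\|\ge1$;
- $\|x\|^2\le4(\varepsilon+u^2)$ when $D<s$, because then $\|x\|^2<2\varepsilon+2u\|x\|$.

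They give

$$\|\nabla_\theta F_\theta(x)\|^2\le\iota(\theta,x):=16(\varepsilon+u^2)^3.$$

Put $\iota_t=\iota(\Theta,X_t)$ and $J_t=\iota_1+\dots+\iota_t$. Lemma B.1 shows that, for every finite stopping time $N$ and every direction chosen at that time, its angle $\phi$ with $\Theta$ satisfies

$$\mathbb E[\cot^6\phi;\ J_N\le A]\le C(d^{-1}+A/d^2)^3\qquad(A>0). \tag{12}$$

Take an experiment with finite ratio. Repeat it until its first success, applying an independent uniform rotation each time and ignoring earlier data. For each fixed $\theta$, the repetitions are independent and behave as under the spherical prior. The total duration $N'$ thus has mean $\mathbb EN/\mathbb P(\mathsf M)$. The Bayes action $\widehat x$ of the successful repetition has expected loss at most $\gamma b_0$.

Expanding (1) gives

$$F_\theta(x)\ge sD+\langle\theta,x\rangle-1\ge b_0D+h^2/(2D).$$

Put $\gamma'=(1+\gamma)/2$ and $4\beta=1-\gamma/\gamma'$. With probability at least $4\beta$, we have $F_\Theta(\widehat x)\le\gamma'b_0$. On this event $\langle\Theta,\widehat x\rangle\ge1-\gamma'$ and $h^2\le2\varepsilon$, so $\cot^2\phi\ge(1-\gamma')^2/(2\varepsilon)$.

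By (12), the intersection of this event with $\{J_{N'}\le A\}$ has probability at most $\beta$ whenever $A\le c'_\gamma d^2/\varepsilon$, provided $c'_\gamma$ and $\varepsilon_\gamma$ are small. For $n'=\mathbb EN'/\beta$ we also have $\mathbb P(N'>n')\le\beta$. Hence the information exceeds $A$ within $n'$ queries with probability at least $2\beta$, and

$$2\beta A\le\sum_{t\le n'}\mathbb E[\iota_t;\ t\le N',\ J_{t-1}\le A].$$

For an unrestricted experiment, take $A=\varepsilon d^2$. Since $u^2\le\cot^2\phi$, applying (12) to the direction of $X_t$ bounds each summand by $C\varepsilon^3$. Thus $n'\ge c_\gamma d^2/\varepsilon^2$.

For fresh directions, $\mathbb Eu^6\le15/d^3$, so each summand is at most $C\varepsilon^3$ for every $A$. Taking $A=c'_\gamma d^2/\varepsilon$ gives $n'\ge c_\gamma d^2/\varepsilon^4$.

Finally, $\mathbb ER_N\ge\gamma b_0\mathbb EN$ for every stopped experiment (Xu, 2026, Lemma 2.4). Its ratio is therefore at least $\gamma\beta b_0^2n'$, which proves both bounds. □

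## 4 Discussion

The low stopped cost of the dimple is shared by every convex loss with the same symmetry. Symmetry enters the proof twice. It confines the useful gradient moments to $k$ directions, which bounds the number of enlargements. It also turns a good point far from $V$ into room for wide probes, as in (10), which makes each enlargement affordable.

This restricts possible BCO lower bounds on the ball. A family forcing regret $d^{1+c}\sqrt T$ at polynomial horizons must break rotational symmetry in $d^{\Omega(c)}$ directions. Some polynomial dependence on $k$ is unavoidable, because $k=d$ gives the full convex class. Our exponent $C$ is large, and the sharp dependence on $k$ remains open. The theorem also leaves open other action sets and losses that change over time.

## A Extension and calibration

*Proof of Lemma 3.1.* Put $\epsilon=\ell/8$. A convex function from $\mathbb B$ to $[0,1]$ is $1/\epsilon$-Lipschitz on $(1-\epsilon)\mathbb B$. The function

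$$(x,t)\mapsto tF(x/t)+(t-1)/\epsilon$$

is convex and $C/\epsilon$-Lipschitz on $\{t\ge1,\ \|x\|\le(1-\epsilon)t\}$. Its derivative in $t$ is at least $F(x/t)\ge0$. Composing with the convex function $\pi$ shows that $\bar F$ is convex and $C/\epsilon$-Lipschitz. Symmetry is preserved because $\pi$ is radial.

Moreover, $\bar F(x)\ge F(x/\pi(x))+(\pi(x)-1)/\epsilon$, and $\bar F=F$ on $(1-\epsilon)\mathbb B$. Thus $\min\bar F$ is the minimum of $F$ on that ball, which lies in $[\min F,\min F+\epsilon]$. These facts give (2). □

**Lemma A.1 (Moments of a design).** *Suppose $H\le10\ell$. Then $\|\mu\|,\|S\|,\sigma\le C$. Let $e$ be a fixed unit vector, and let $Z$ be a product of a bounded number of factors from*

$$K,\quad\|\xi\|,\quad|\xi_0|,\quad\zeta^{\pm1},\quad\|w\|,\quad\sqrt d\,|\langle w,e\rangle|.$$

*Then $\mathbb E[f(X)Z]\le K^C\ell$ and $\mathbb E[O^2Z]\le K^C$.*

*Proof.* By (2), $\mathbb E\|X\|\le C$. The terms $S\xi$ and $\sigma\zeta w$ are independent and symmetric. Hence $\|\mu\|$, $\mathbb E\|S\xi\|$ and $\sigma\mathbb E[\zeta\|w\|]$ are each at most $\mathbb E\|X\|$. This proves the first claim.

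Outside an event of probability $Ce^{-cL^2}$, every listed factor is at most $K^C$. All fixed moments of the factors are also at most $K^C$. Since $f(x)\le C(1+\|x\|)/\ell$, Cauchy–Schwarz shows that the exceptional event contributes negligibly to $\mathbb E[f(X)Z]$. The rest contributes at most $K^CH$.

For the last bound, apply the preceding one to

$$\mathbb E[O^2\mid X]=\bar F(X)^2+\pi(X)^2\le C(1+\|X\|^2)+Cf(X)(1+\|X\|)/\ell.\qquad\square$$

*Proof of Lemma 3.2.* We run descent on

$$\mathcal J(p)=H(p)-\tau\log|\det S|-\tau\log\sigma,$$

where the determinant uses an orthonormal basis of $U$. Around a design $p$, use the coordinates

$$p_z=\big(\mu+Sz_1,\ S(I+z_2),\ \sigma e^{z_3}\big),\qquad z\in\mathbb R^m\times\mathbb R^{m\times m}\times\mathbb R,$$

with their Euclidean norm. Differentiating under the expectation shows that the three blocks of $\nabla_z\mathcal J$ at $z=0$ are the three expressions in (4). It suffices to find a design with $H\le6\ell$ and $\|\nabla_z\mathcal J\|\le\delta$.

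*Smoothness.* Passing from $p$ to $p_z$ replaces $(\xi,\xi_0)$ by $(z_1+(I+z_2)\xi,\ \xi_0+Lz_3)$. We may therefore differentiate this Gaussian density in place of $f$. For $\|z\|\le1/2$, each first or second derivative of $H(p_z)$ is the expectation of the loss under $p_z$ times a polynomial in $(\xi,\xi_0)$. The polynomial has degree at most four and coefficients at most $K^C$.

By Lemma A.1, there is $\Lambda=K^C\ell\ge2\ell$ that bounds $\|\nabla_zH\|$ and $\|\nabla_z^2\mathcal J\|$ wherever $\|z\|\le1/2$ and $H(p_z)\le10\ell$. If $H(p)\le6\ell$, continuity shows that this region contains the ball $\|z\|\le\ell/\Lambda$.

*Estimation.* The same differentiation gives

$$\nabla_zH\big|_{z=0}=\mathbb E\big[O\,(\xi,\ \xi\xi^\top-I,\ L\xi_0)\big].$$

There are at most $K^C$ coordinates, each with variance at most $K^C$ by Lemma A.1. Coordinatewise medians of $\lceil L^2\rceil$ sample means, from one batch of $K^C/\ell^2$ samples, give an estimate $\widehat\nabla$ within $\delta/4$ of $\nabla_z\mathcal J$. The failure probability is negligible.

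*Descent.* Start with $\mu=x_0$, $\sigma=e^{-3L}$, and $S$ equal to $e^{-3L}$ times an isometry. The Lipschitz bound gives $H\le2\ell$, so $\mathcal J\le5\ell$. Stop if $\|\widehat\nabla\|\le3\delta/4$. Otherwise move to $p_z$ with

$$z=-\frac{\delta}{2\Lambda}\frac{\widehat\nabla}{\|\widehat\nabla\|}.$$

When the estimate is accurate, this step lowers $\mathcal J$ by at least $\delta^2/(8\Lambda)$ and keeps $H\le10\ell$. Lemma A.1 then gives $\mathcal J\ge H-C(m+1)\tau\ge H-\ell$. By induction, every iterate has $H\le6\ell$ and $\mathcal J\ge-\ell$.

The procedure therefore stops within $48\Lambda\ell/\delta^2\le K^C$ steps, at a calibrated design. We impose this cap also when an estimate fails. □

## B A stopped van Trees inequality

**Lemma B.1.** *Inequality (12) holds for $d\ge14$ and $\varepsilon\ge1/d$.*

*Proof.* Include all policy randomization in the initial history. By monotone convergence, we may assume that $N$ is bounded.

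Condition on the transcript. The posterior has a positive Lipschitz density on the sphere, with logarithmic gradient

$$\mathcal S=\sum_{t\le N}\{Y_t-F_\theta(X_t)\}\nabla_\theta F_\theta(X_t).$$

Let $\psi=\min\{1,(2-J_N/A)_+\}$. Since $\|\nabla_\theta\iota\|\le3\varepsilon^{-1/2}\iota$, we have $\|\nabla\psi\|\le6\sqrt d$.

The vector field $\cot^5\phi\,\nabla\phi$ has divergence $(d-7)\cot^6\phi-5\cot^4\phi$. Integrate it by parts against $\psi^6$ times the posterior density. The poles contribute nothing because $d>7$. Write $\|\cdot\|_6$ for the posterior $L^6$ norm, and let $x=\|\psi\cot\phi\|_6$, which is finite. Hölder's inequality gives

$$(d-7)x^6\le5x^4+x^5\big(\|\psi\mathcal S\|_6+36\sqrt d\big).$$

Hence $x^6\le C\big(d^{-3}+d^{-6}\|\psi\mathcal S\|_6^6\big)$.

Now average over the transcript. On $\{\psi>0\}$ we have $J_N\le2A$, and so

$$\mathcal S=\sum_t\eta_t\,\nabla_\theta F_\Theta(X_t)\,\mathbf 1\{t\le N,\ J_t\le2A\}.$$

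Given $\Theta$, the coefficients of the Gaussian variables $\eta_t$ are predictable, and their squared norms sum to at most $2A$. Realize the $\eta_t$ as Brownian increments. The Burkholder–Davis–Gundy inequality in Hilbert space then gives $\mathbb E[\psi^6\|\mathcal S\|^6]\le CA^3$. Since $\psi=1$ on $\{J_N\le A\}$, inequality (12) follows. □
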